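\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\li}{\langle}
\newcommand{\ri}{\rangle}

\title{\bf Repeated Detection of a Change Point by\\ Self-Normalized Wild Binary Segmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The WBS-SN algorithm of Zhang, Zhu and Shao segments an object-valued time series by maximizing a self-normalized statistic over $M$ random intervals. Its existing guarantee holds for fixed $M$ and improves as $M$ increases. We ask how fast $M$ may grow with the sample size $n$, and find that too many intervals make the algorithm inconsistent. Consider one change of magnitude $\omega$, a small minimal interval length, and a threshold that exceeds the noise level but is $o((n\omega^2)^{1/4})$. As $M\to\infty$, the number of change points is estimated consistently if and only if $M=o(n\omega^2)$. If $M/(n\omega^2)\to\infty$, the change is reported more than once with limiting probability at least $3/4$. We derive the joint limiting distribution of the number and the locations of these estimates. We also show that the noise level is $\frac12\log M$ to first order. Finally, changing one line of the algorithm restores consistency for every $M\to\infty$ and any fixed number of changes, and nearly attains the localization rate $\omega^{-2}$. All results allow serial dependence and shrinking changes.
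\end{abstract}

\section{Introduction}

Time series of distributions, networks and covariance matrices are naturally treated as sequences in a metric space. Change point methods for independent objects include those of \citet{cz} and \citet{dm}. For dependent objects, \citet{jzs} used the self-normalization (SN, hereafter) of \citet{sz} to detect changes in the Fr\'echet mean and variance. \citet{zzs} treated arbitrary changes in the marginal distribution. They embed the data in a Hilbert space, estimate the direction of change from the two ends of the sample, and apply an SN statistic to the projected middle part. Related sample splitting tests appear in \citet{gws} and \citet{gs}.

To estimate several changes, SN statistics are often combined with the Wild Binary Segmentation (WBS, hereafter) of \citet{f}, which searches over $M$ random intervals; see \citet{wzvs}, \citet{zws} and \citet{jzs}. To our knowledge, the only consistency theorem for this combination is Theorem 4 of \citet{zzs}. There $M$ is fixed as $n\to\infty$, and the lower bound on the limiting probability of success tends to one as $M$ increases. \citet[Section 3.2]{zws} pointed to the regime in which both $n$ and $M$ diverge and left it open, even under the null. The SN segmentation method of \citet{zjs} uses only windows of length proportional to $n$. For WBS with the ordinary CUSUM statistic, the theorems of \citet{f} and \citet{wyr} require only that $M$ be large enough. One might therefore expect that additional intervals cost nothing but computing time.

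The main goal of this paper is to determine how many intervals WBS-SN can afford. For a change of magnitude $\omega$, the critical number is the squared signal-to-noise ratio $n\omega^2$. The reason is that the self-normalizer can usually be reduced by misplacing the split by about $\sqrt n/\omega$ observations. The change then survives near the end of one of the two new segments. When $M\gg n\omega^2$, some interval is short enough to find it again, and the same error can recur on the smaller scale. A change of fixed size thus produces estimates at distances of order $n^{1/2},n^{1/4},n^{1/8},\dots$ from its true location. We show that the rescaled errors converge to a Markov chain which survives each step with probability at least $3/4$. This bound does not depend on the metric space, the serial dependence or the trimming parameter.

Two further results describe how to use many intervals safely. We find the first order size of the maximal statistic under the null, which determines how large the threshold must be. We also show that the duplicates disappear if the SN statistic selects the interval and its numerator selects the split. Refining an estimate by a local CUSUM is a familiar idea \citep{zjs,cf}; the point here is to do it before the segment is split. Another known precaution against duplicates is to delete a neighborhood of each estimate, as in \citet{wzlf}, which requires choosing a radius.

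Section \ref{s21} gives the setting and the result under the null. Section \ref{s22} contains the main theorem. Multiple changes and the modified algorithm are treated in Section \ref{s3}, and Section \ref{s4} concludes. The proofs are in the supplement.

We write $a_n\ll b_n$ for $a_n/b_n\to0$, and $x^{\pm}=\max(\pm x,0)$. The constants $c,C>0$ may change from line to line. For a function $f$ and $x<y$, let
$$f^{[x,y]}(t)=f(t)-\frac{y-t}{y-x}f(x)-\frac{t-x}{y-x}f(y),\qquad x\le t\le y,$$
be the bridge of $f$ on $[x,y]$. It is unchanged when an affine function is added to $f$.

\section{Single Change Point Estimation}

\subsection{Preliminary Result}\label{s21}

Let $(\X,d)$ be a separable metric space of strong negative type. There is a map $\phi$ into a separable Hilbert space $\cH$ such that $d(x,x')=\|\phi(x)-\phi(x')\|^2$ and $\E\phi(X)$ determines the law of $X$ \citep{l}. Put $Y_t=\phi(X_t)$.

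We state the model for any fixed number $m_0\ge0$ of changes. Let $k_i^*=\lfloor nr_i^*\rfloor$, where $0=r_0^*<\dots<r^*_{m_0+1}=1$ are fixed. In regime $i$, that is, for $k_i^*<t\le k_{i+1}^*$, we observe $X_t=X_t^{(i)}$. All laws may depend on $n$.

\begin{assumption}\label{a1}
The process $(X_t^{(0)},\dots,X_t^{(m_0)})_{t\in\mathbb Z}$ is strictly stationary. For every $\kappa>0$, uniformly in $n$, its $\beta$-mixing coefficients satisfy $\beta(j)\le C_\kappa j^{-\kappa}$, and $\E\, d(X_0^{(i)},x_0)^\kappa\le C_\kappa$ for a fixed $x_0\in\X$.
\end{assumption}

Let $Q_i$ be the long run covariance operator of $\phi(X_t^{(i)})$. Put $\Delta_i=\E\phi(X_0^{(i)})-\E\phi(X_0^{(i-1)})$ and $\omega_i=\|\Delta_i\|$, so that $2\omega_i^2$ is the energy distance between adjacent regimes.

\begin{assumption}\label{a2}
For all $i,j$ and all large $n$:
\begin{enumerate}
\item $\omega_i\ge n^{-\delta}$ for a fixed $\delta<1/2$;
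\item $\li Q_jh,h\ri\ge c\|h\|^2$ for all $h$ in the span of $\Delta_1,\dots,\Delta_{m_0}$;
\item for each fixed $r$, the $r$th largest eigenvalue of $Q_i^{1/2}Q_jQ_i^{1/2}$ has a positive lower limit.
\end{enumerate}
\end{assumption}

For example, let $P$ have infinite support and all moments. Let regime $i$ have marginal law $(1+\sum_{l\le i}n^{-\delta_l}g_l)P$, where $\delta_l\in[0,1/2)$ and the $g_l$ are nonzero centered functions with $\sum_l|g_l|\le1/2$. The covariance operator $Q_P$ of $\phi$ under $P$ has infinite rank, since $\phi$ maps distinct points to affinely independent vectors. Its kernel is orthogonal to each $\Delta_i$. Hence Assumption \ref{a2} holds whenever $Q_i\succeq cQ_P$, and for independent data one can take $c=1/2$.

\begin{remark}
\citet{zzs} assume instead that $Y_t-\E Y_t$ is stationary across the changes. We avoid this assumption because it leaves no noise in the direction of change. Indeed, let $Y,Y'$ be independent copies of an embedded observation before a change $\Delta$. Under that assumption $Y+\Delta$ lies in the closure of $\phi(\X)$, so the triangle inequality for $d$ gives $\|Y+\Delta-Y'\|^2\le\|\Delta\|^2+\|Y-Y'\|^2$. Thus $\li\Delta,Y-Y'\ri\le0$, and by symmetry $\li\Delta,Y\ri$ is almost surely constant.
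\end{remark}

We now recall the algorithm, up to rounding conventions. Fix $b\in(0,1/2)$. For an integer interval $I=(s,e]$ put $w=\lfloor b|I|\rfloor$, $p=s+w$, $q=e-w$ and $N=q-p$. We call $(p,q]$ the \emph{core} of $I$, and $(s,p]$ and $(q,e]$ its \emph{wings}. Define
$$D_I=\frac1{\sqrt w}\Big(\sum_{q<t\le e}Y_t-\sum_{s<t\le p}Y_t\Big),\qquad z(t)=\sum_{j\le t}\li D_I,Y_j\ri .$$
For $p<k<q$, let
\begin{equation}\label{stat}
T_I(k)=-\frac{z^{[p,q]}(k)}{\sqrt N},\qquad
V_I(k)=\frac1{N^2}\Big\{\sum_{t=p}^kz^{[p,k]}(t)^2+\sum_{t=k}^qz^{[k,q]}(t)^2\Big\},
\end{equation}
and $G_I(k)=T_I(k)/\sqrt{V_I(k)}$, with $G_I(k)=0$ if $V_I(k)=0$. This is the statistic of \citet{zzs}. Both $T_I$ and $V_I$ can be computed from pairwise distances.

Draw $M$ intervals independently of each other and of the data. The first and last indices of each are the minimum and maximum of two independent uniform draws from $\{1,\dots,n\}$. A drawn interval is \emph{admissible} if its length is at least $L$. Starting from the segment $(0,n]$, WBS-SN maximizes $G_I(k)$ over the admissible $I$ in the current segment and over $k$. If the maximum exceeds the threshold $K>0$, it records the maximizing $k$, splits the segment there and treats both parts in the same way. Otherwise it leaves the segment. Let $\hat m$ be the number of recorded points. The parameters $M,L,K$ may depend on $n$.

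Call $I$ \emph{active} if $p<k_i^*<q$ for some $i$, and \emph{inactive} otherwise. The wings of an inactive interval may contain changes.

\begin{theorem}\label{t1}
Suppose Assumptions \ref{a1} and \ref{a2} hold, and $n^\lambda\le L\le n$ for some $\lambda>0$. Let $G^0$ be the maximum of $G_I(k)^+$ over all admissible inactive $I$ and all $k$, with $G^0=0$ if there are none. Then, for any sequence $M$,
$$G^0=\log M_*+o_p(\log n),\qquad\text{where } M_*=\min(\sqrt M,\,n/L).$$
\end{theorem}

Inactive intervals therefore cause no detections, with probability tending to one, if
\begin{equation}\label{K}
K\ge\log M_*+\epsilon_0\log n\quad\text{for some }\epsilon_0>0 .
\end{equation}
Conversely, if $m_0=0$ and $K\le\log M_*-\epsilon_0\log n$, a false detection occurs with probability tending to one. The choice $K=\log n$ always satisfies (\ref{K}).

\subsection{The Number of Estimates of One Change Point}\label{s22}

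An interval of length $\ell$ around $k_i^*$ can lead to a detection only if three things happen: such an interval is drawn, it is admissible, and its statistic, which has order $\omega_i\sqrt\ell$, exceeds $K$. This suggests defining the \emph{resolution} of the algorithm at $k_i^*$ by
$$R_i=\max\Big(\frac n{\sqrt M},\ L,\ \frac{K^2}{\omega_i^2}\Big).$$

\begin{assumption}\label{a3}
$L\ge n^\lambda$ for some $\lambda>0$, and $R_i\ll n$ for all $i$.
\end{assumption}

In this section $m_0=1$ and we drop the index $i$. Suppose that $\li Q_0\Delta,\Delta\ri/\omega^2\to\sigma_-^2$ and $\li Q_1\Delta,\Delta\ri/\omega^2\to\sigma_+^2$, as is always the case along subsequences. Define the scales
$$n_j=\omega^{-2}(n\omega^2)^{2^{-j}},\qquad\text{so that } n_0=n\text{ and } n_{j+1}=\sqrt{n_j}/\omega .$$

The limit is described by a Brownian minimization problem. Let $W_-,W_+$ be independent Brownian motions with variances $\sigma_-^2,\sigma_+^2$. For $u,v>0$ and $\theta\in\R$, set
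\begin{align*}
\cE(f;u,\vartheta)&=\int_0^u\Big\{f(x)-\frac xuf(u)-\vartheta\Big(1-\frac xu\Big)\Big\}^2dx,\\
F(u,v,\theta)&=\frac{u+v}{u^2v^2}\big\{\cE(W_-;u,\theta^+)+\cE(W_+;v,\theta^-)\big\}.
\end{align*}
Here $u$ and $v$ represent the distances from the change to the two ends of the core, and $\theta$ represents the error of the split. For $\alpha_-,\alpha_+\in(0,\infty]$, not both infinite, define the bounded set
$$\D(\alpha_-,\alpha_+)=\Big\{(u,v)\in(0,\infty)^2:\ u+\frac{b(u+v)}{1-2b}\le\alpha_-,\ \ v+\frac{b(u+v)}{1-2b}\le\alpha_+\Big\}.$$
By Lemma \ref{l3}, $F$ almost surely has a unique minimizer on $\D(\alpha_-,\alpha_+)\times\R$. Let $\Theta(\alpha_-,\alpha_+)$ be the law of its last coordinate. Define a Markov chain by $\theta_1\sim\Theta(r^*,1-r^*)$ and
$$\theta_{j+1}\sim\Theta(|\theta_j|,\infty)\ \text{ if }\theta_j<0,\qquad
\theta_{j+1}\sim\Theta(\infty,\theta_j)\ \text{ if }\theta_j>0,\qquad
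\theta_{j+1}=0\ \text{ if }\theta_j=0 .$$
Let $\tau=\min\{j:\theta_j=0\}$. Finally, let $\hat k_{(1)},\hat k_{(2)},\dots$ be the splits of the successive segments that have $k^*$ in their interior, with $\hat k_{(j)}=k^*$ if there is no $j$th such split.

\begin{theorem}\label{t2}
Suppose Assumptions \ref{a1}--\ref{a3} hold and $m_0=1$.
\begin{enumerate}
\item[(i)] The time $\tau$ is almost surely finite. For every $j\ge1$, $P(\tau=j)>0$ and $P(\tau>j)\ge(3/4)^j$.
\item[(ii)] If (\ref{K}) holds and $n_J\ll R\ll n_{J-1}$ for an integer $J\ge1$, then
$$\Big(\hat m,\ \frac{\hat k_{(1)}-k^*}{n_1},\dots,\frac{\hat k_{(J)}-k^*}{n_J}\Big)\stackrel{d}{\longrightarrow}\big(\min(\tau,J),\ \theta_1,\dots,\theta_J\big).$$
\item[(iii)] Whether or not (\ref{K}) holds, $R\ll n_j$ implies $\liminf P(\hat m>j)\ge(3/4)^j$, and $R=O(n_1)$ implies $\liminf P(\hat m>1)>0$.
\end{enumerate}
In particular, under (\ref{K}), $P(\hat m=1)\to1$ if and only if
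\begin{equation}\label{iff}
\min\Big\{\frac M{n\omega^2},\ \frac{(n\omega^2)^{1/4}}K,\ \frac{\sqrt n}{\omega L}\Big\}\to0 .
\end{equation}
\end{theorem}

As an illustration, take a change of fixed size, $M=n^a$ with $0<a<2$, $K=\log n$, and $L=n^\lambda$ with $\lambda$ small. The limit of $\hat m$ is then as follows, with further transitions at $a=2-2^{-j}$.
\begin{center}
\begin{tabular}{c|cccc}
$a$&$(0,1)$&$(1,3/2)$&$(3/2,7/4)$&$(7/4,15/8)$\\\hline
limit of $\hat m$&$1$&$\min(\tau,2)$&$\min(\tau,3)$&$\min(\tau,4)$
\end{tabular}
\end{center}
The law of $\tau$ depends only on $b$, $r^*$ and $\sigma_+/\sigma_-$.

\begin{remark}
The implementation in \citet{zzs} keeps $L$ fixed and takes $K$ to be a quantile of the maximal statistic in simulated Gaussian samples. Theorem \ref{t2} covers this choice. Let $\omega\asymp n^{-\delta}$ with $0<\delta<1/2$, and $M=n^a$ with $1-2\delta<a<1$. For small $\lambda>0$, with probability tending to one no drawn interval is shorter than $n^\lambda$, so we may take $L=n^\lambda$. By Theorem \ref{t1}, the simulated threshold is $(1/2+o_p(1))\log M$. Since $\hat m$ is nonincreasing in $K$, part (iii) with $K=\log n$ gives $\liminf P(\hat m\ge2)\ge3/4$, whatever the level of the quantile.
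\end{remark}

\section{Multiple Change Point Estimation: a Modified WBS-SN Algorithm}\label{s3}

The duplicates arise because $V_I(k)$ influences the location of the split. This can be avoided without a new tuning parameter.

\medskip\noindent\textbf{Modified WBS-SN.} Select $(I,k)$ and compare $G_I(k)$ with $K$ as before. If $G_I(k)>K$, record a maximizer $\tilde k$ of $T_I(\cdot)$ in place of $k$, and split the segment at $\tilde k$.
\medskip

For either algorithm, let $\hat k_1<\dots<\hat k_{\hat m}$ be the recorded points.

\begin{theorem}\label{t3}
Suppose Assumptions \ref{a1}--\ref{a3} and (\ref{K}) hold, and $m_0\ge1$. Put $\chi_i=\sqrt n/\omega_i$ for WBS-SN and $\chi_i=\omega_i^{-2}$ for the modified algorithm. If $R_i\ge n^\epsilon\chi_i$ for some $\epsilon>0$ and all $i$, then for every $\epsilon'>0$,
$$P\big(\hat m=m_0\text{ and }|\hat k_i-k_i^*|\le n^{\epsilon'}\chi_i\text{ for }i=1,\dots,m_0\big)\to1 .$$
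\end{theorem}

\begin{remark}
For WBS-SN, the condition on $R_i$ is sharp up to the factor $n^\epsilon$ by Theorem \ref{t2}. For the modified algorithm, it holds automatically when the changes have fixed size, because $L\ge n^\lambda$. For shrinking changes it holds as soon as $K$ is at least a small power of $n$. In both cases $M\to\infty$ is arbitrary. The rate $\omega_i^{-2}$ is that of the least squares estimator of a single mean shift \citep{b}.
\end{remark}

\section{Conclusion}\label{s4}

WBS-SN reports a single change exactly once if and only if its resolution is coarser than its own localization error $\sqrt n/\omega$. At finer resolutions the number of estimates has a nondegenerate limit, given by the absorption time of a Markov chain. Splitting at the maximizer of the numerator removes the upper limit on $M$.

Some questions remain. The limit law and the exact condition (\ref{iff}) are proved for one change; for several changes we have only the sufficient condition of Theorem \ref{t3}. Our moment and mixing conditions are stronger than those needed for fixed $M$, because we control all intervals at once. The results are asymptotic, and we have not studied the frequency of duplicates in finite samples.

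{\small
\begin{thebibliography}{99}
\bibitem[Anderson and Darling(1952)]{ad} Anderson, T. W. and Darling, D. A. (1952). Asymptotic theory of certain ``goodness of fit'' criteria based on stochastic processes. \emph{Ann. Math. Statist.} 23, 193--212.
\bibitem[Bai(1994)]{b} Bai, J. (1994). Least squares estimation of a shift in linear processes. \emph{J. Time Ser. Anal.} 15, 453--472.
\bibitem[Berbee(1979)]{be} Berbee, H. (1979). \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematisch Centrum, Amsterdam.
\bibitem[Chen and Zhang(2015)]{cz} Chen, H. and Zhang, N. (2015). Graph-based change-point detection. \emph{Ann. Statist.} 43, 139--176.
\bibitem[Cho and Fryzlewicz(2020)]{cf} Cho, H. and Fryzlewicz, P. (2020). Multiple change point detection under serial dependence: wild contrast maximisation and gappy Schwarz algorithm. arXiv:2011.13884.
\bibitem[Dubey and M\"uller(2020)]{dm} Dubey, P. and M\"uller, H.-G. (2020). Fr\'echet change-point detection. \emph{Ann. Statist.} 48, 3312--3335.
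\bibitem[Fryzlewicz(2014)]{f} Fryzlewicz, P. (2014). Wild binary segmentation for multiple change-point detection. \emph{Ann. Statist.} 42, 2243--2281.
\bibitem[Gao et al.(2023)]{gws} Gao, H., Wang, R. and Shao, X. (2023). Dimension-agnostic change point detection. arXiv preprint.
\bibitem[Ghoshal and Shao(2026)]{gs} Ghoshal, D. and Shao, X. (2026). Resampling-free inference for time series via RKHS embedding. arXiv:2601.13468.
\bibitem[G\"otze and Zaitsev(2009)]{gz} G\"otze, F. and Zaitsev, A. Yu. (2009). Rates of approximation in the multidimensional invariance principle for sums of i.i.d. random vectors with finite moments. \emph{Zap. Nauchn. Sem. POMI} 368, 110--121. Restated as Theorem 2 of arXiv:1203.5695.
\bibitem[Jiang et al.(2024)]{jzs} Jiang, F., Zhu, C. and Shao, X. (2024). Two-sample and change-point inference for non-Euclidean valued time series. \emph{Electron. J. Stat.} 18, 848--894.
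\bibitem[Lyons(2013)]{l} Lyons, R. (2013). Distance covariance in metric spaces. \emph{Ann. Probab.} 41, 3284--3305.
\bibitem[Pimentel(2014)]{p} Pimentel, L. P. R. (2014). On the location of the maximum of a continuous stochastic process. \emph{J. Appl. Probab.} 51, 152--161.
\bibitem[Shao and Zhang(2010)]{sz} Shao, X. and Zhang, X. (2010). Testing for change points in time series. \emph{J. Amer. Statist. Assoc.} 105, 1228--1240.
\bibitem[Wang et al.(2020)]{wyr} Wang, D., Yu, Y. and Rinaldo, A. (2020). Univariate mean change point detection: penalization, CUSUM and optimality. \emph{Electron. J. Stat.} 14, 1917--1961.
\bibitem[Wang et al.(2022)]{wzvs} Wang, R., Zhu, C., Volgushev, S. and Shao, X. (2022). Inference for change points in high-dimensional data via self-normalization. \emph{Ann. Statist.} 50, 781--806.
\bibitem[Wang et al.(2026)]{wzlf} Wang, X., Zhou, L., Liu, J. and Feng, L. (2026). High-dimensional change point analysis for temporally dependent data. arXiv:2607.20828.
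\bibitem[Zhang et al.(2022)]{zws} Zhang, Yangfan, Wang, R. and Shao, X. (2022). Adaptive inference for change points in high-dimensional data. \emph{J. Amer. Statist. Assoc.} 117, 1751--1762.
\bibitem[Zhang et al.(2026)]{zzs} Zhang, Yi, Zhu, C. and Shao, X. (2026). Change-point detection for object-valued time series. arXiv:2606.00858.
\bibitem[Zhao et al.(2022)]{zjs} Zhao, Z., Jiang, F. and Shao, X. (2022). Segmenting time series via self-normalisation. \emph{J. R. Stat. Soc. B} 84, 1699--1725.
\end{thebibliography}}

\newpage
\begin{center}{\large\bf SUPPLEMENT}\end{center}
\appendix
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

Appendix \ref{sa} contains bounds that hold for all intervals at once. Theorems \ref{t1}, \ref{t2} and \ref{t3} are proved in Appendices \ref{sb}, \ref{sc} and \ref{sd}.

Let $S(t)=\sum_{j\le t}(Y_j-\E Y_j)$, interpolated linearly. From now on $z$, $T_I$ and $V_I$ are computed with the unit vector $h_I=D_I/\|D_I\|$ in place of $D_I$. This changes neither algorithm. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-\kappa})$ for every $\kappa$, uniformly in the indices involved. Polynomially many such events may be intersected.

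We use three known facts.
\begin{enumerate}
\item[(F1)] The joint law of the data on $r$ successive stretches, separated by gaps of length $g$, is within total variation distance $r\beta(g)$ of the product of the marginal laws.
\item[(F2)] \citep{be} There is a copy of $Y_t$ that is independent of the past up to time $t-j$ and differs from $Y_t$ with probability at most $\beta(j)$.
\item[(F3)] \citep{gz} Let $\xi_1,\dots,\xi_l$ be i.i.d. centered vectors in $\R^r$ whose covariance matrix has condition number $\varrho^2<\infty$, and let $\kappa\ge2$. They can be coupled with i.i.d. centered Gaussian vectors $\xi_j'$ of the same covariance so that $\E\max_{i\le l}|\sum_{j\le i}(\xi_j-\xi_j')|^\kappa\le C_{r,\kappa}\varrho^\kappa\, l\,\E|\xi_1|^\kappa$.
\end{enumerate}

\section{Auxiliary Lemmas}\label{sa}

For a unit vector $h$ and a stretch $U=\{x,\dots,x+\ell\}$, let
$$\cR(h,U)=\frac1\ell\min_{f\text{ affine}}\Big(\sum_{t\in U}\{\li h,S(t)\ri-f(t)\}^2\Big)^{1/2}.$$

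\begin{lemma}\label{l1}
Let $\kappa\ge2$, and let $(x,x+\ell]$ lie in regime $i$.
\begin{enumerate}
\item[(i)] For any finite index set $U$, $\E\|\sum_{t\in U}(Y_t-\E Y_t)\|^\kappa\le C_\kappa|U|^{\kappa/2}$.
\item[(ii)] Let $\Pi:\cH\to\R^r$ be linear with $\|\Pi\|\le C$, and put $\Sigma=\Pi Q_i\Pi^*$. Suppose $r=1$, or $r$ is fixed and the eigenvalues of $\Sigma$ are at least $c$. There is a Brownian motion $W$ with covariance $\Sigma$ such that
$$P\Big(\sup_{0\le t\le\ell}|\Pi\{S(x+t)-S(x)\}-W(t)|>\ell^{2/5}\Big)\le C_\kappa\ell^{-\kappa}.$$
\item[(iii)] If $\|h\|=1$ and $\sigma^2=\li Q_ih,h\ri>0$, then for $U=\{x,\dots,x+\ell\}$ and $\epsilon>0$,
$$P(\cR(h,U)\le\epsilon)\le C_\kappa\{(\epsilon+\ell^{-1/10})/\sigma\}^\kappa.$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\E_t$ denote conditional expectation given the past up to time $t$. By (F2) and H\"older's inequality, the $L^\kappa$ norm of $\E_{t-j}Y_t-\E Y_t$ is at most $C\beta(j)^{1/(2\kappa)}$. Write $Y_t-\E Y_t=\sum_{j\ge0}(\E_{t-j}-\E_{t-j-1})Y_t$. For each $j$ apply Burkholder's inequality in $\cH$ to the sum over $t\in U$, and then sum over $j$. The same bound shows that the autocovariance operators decay faster than any power. Hence a sum of $m$ consecutive terms in regime $i$ has covariance $mQ_i+O(1)$.

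(ii) Divide the stretch into alternating blocks of length $m=\lceil\ell^{1/2}\rceil$ and gaps of length $g=\lceil\ell^{1/4}\rceil$. By (i), the contribution of the gaps and of an incomplete block to any partial sum is $O(\ell^{3/8})$ in every $L^{\kappa'}$. By (F1) we may take the block sums to be independent. By (F3) and (i), we may then replace them by Gaussian vectors, with a maximal error of order $\ell^{1/4+1/(2\kappa')}$ in $L^{\kappa'}$.

The covariance of a block sum differs from $(m+g)\Sigma$ by $O(g)$, so the square roots of these matrices differ by $O(g^{1/2})$. Correcting the covariance therefore changes the partial sums by $O(\ell^{3/8})$ in $L^{\kappa'}$. The corrected vectors are increments of a Brownian motion $W$, whose oscillation over one block and gap is $O(\ell^{1/4})$ in $L^{\kappa'}$. Since $3/8<2/5$, Markov's inequality with large $\kappa'$ and a union bound finish the proof.

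(iii) By convexity, the sum defining $\cR$ dominates the corresponding integral. So, outside the event in (ii), $\cR(h,U)\ge\sigma Z_0-\ell^{-1/10}$. Here $Z_0$ is the $L^2[0,1]$ distance of a standard Brownian motion from the affine functions. Projecting on $\lceil\kappa\rceil$ orthonormal functions orthogonal to the affine functions gives a nondegenerate Gaussian vector. Hence
\begin{equation}\label{small}
P(Z_0\le\epsilon)\le C_\kappa\epsilon^\kappa ,
\end{equation}
and (iii) follows because $\sigma\le C$.
\end{proof}

\begin{lemma}\label{l2}
For every $\eta>0$, the following hold w.o.p.
\begin{enumerate}
\item[(a)] $\|S(t)-S(t')\|\le n^\eta|t-t'|^{1/2}$ for all integers $0\le t,t'\le n$.
\item[(b)] $\|Q_i^{1/2}D_I\|\ge n^{-\eta}(1+\|D_I\|)$ for all $i$ and all $I$ with $|I|\ge n^\lambda$.
\item[(c)] $\sqrt{V_I(k)}\ge n^{-\eta}$ for all such $I$ and all $k$.
\end{enumerate}
\end{lemma}

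\begin{proof}
It suffices to treat small $\eta$ and one $I$ and $k$, and to obtain each bound with a fixed multiple of $\eta$ in the exponent. Part (a) follows from Lemma \ref{l1}(i).

(b) Choose a stretch $U$ of length at least $c|I|$ in one wing and one regime, say regime $j$. Delete from $D_I$ the centered terms outside $U$ that are within distance $|I|^{1/2}$ of $U$. By (a), this changes $D_I$ by at most $n^{-\eta}$. By (F1), the contribution of $U$ may then be treated as independent of the rest.

Let $\Pi h$ list the coordinates of $Q_i^{1/2}h$ along the first $r$ eigenvectors of $Q_i^{1/2}Q_jQ_i^{1/2}$. By Assumption \ref{a2}(3) and Lemma \ref{l1}(ii), the contribution of $U$ to $\Pi D_I$ is within $C|I|^{-1/10}\le n^{-\eta}$ of a Gaussian vector with density at most $C_r$, outside an event of probability $O(n^{-\kappa})$. Thus
$$P(\|Q_i^{1/2}D_I\|\le n^{-\eta})\le C_rn^{-r\eta}+O(n^{-\kappa}).$$
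As $r$ and $\kappa$ are arbitrary, $\|Q_i^{1/2}D_I\|>n^{-\eta}$ w.o.p. The vector $\E D_I$ lies in the span of the $\Delta_l$, and $\|D_I-\E D_I\|\le2n^\eta$ by (a). Assumption \ref{a2}(2) now gives
$$1+\|D_I\|\le C(\|Q_i^{1/2}D_I\|+n^\eta)\le Cn^{2\eta}\|Q_i^{1/2}D_I\|.$$

(c) The core contains a stretch $U$ of length at least $c|I|$ that lies in one regime, on one side of $k$, and at distance at least $c|I|$ from the wings. On $U$, the relevant bridge in (\ref{stat}) differs from $\li h_I,S(\cdot)\ri$ by an affine function. Hence $\sqrt{V_I(k)}\ge c\,\cR(h_I,U)$. By (F1), treat $U$ as independent of the wings and condition on the wings. By (b), w.o.p. Lemma \ref{l1}(iii) applies with $\sigma\ge n^{-\eta}$. Take $\epsilon=n^{-2\eta}$ there.
\end{proof}

We call the event in Lemma \ref{l2} the \emph{good event}. Let $\omega_I$ be the largest $\omega_i$ with $p<k_i^*<q$, and $\omega_I=0$ if $I$ is inactive. On the good event, for $|I|\ge n^\lambda$,
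\begin{equation}\label{crude}
|T_I(k)|\le C(\omega_I\sqrt{|I|}+n^\eta),\qquad |G_I(k)|\le Cn^\eta(\omega_I\sqrt{|I|}+n^\eta).
\end{equation}
If $I$ is active and contains no change other than $k_i^*$, then $\E D_I=\sqrt w\Delta_i$. In that case
\begin{equation}\label{dir}
\|h_I-\Delta_i/\omega_i\|\le Cn^\eta/(\omega_i\sqrt{|I|}).
\end{equation}

\section{Proof of Theorem \ref{t1}}\label{sb}

Fix a small $\epsilon\in(0,\lambda)$, and take $\eta$ much smaller than $\epsilon$.

\medskip\noindent\textbf{(1) One interval and one split.}
Let $I$ be inactive with core in regime $i$ and $|I|\ge n^\lambda$. Put $r=(k-p)/N$ and $\sigma_I=\|Q_i^{1/2}h_I\|$, so that $n^{-\eta}\le\sigma_I\le C$ on the good event. Remove $\lceil|I|^{1/2}\rceil$ terms at each end of the core, use (F1), and condition on the wings. By Lemma \ref{l1}(ii) and Lemma \ref{l2}(a), the process
$$x\mapsto\li h_I,S(p+Nx)-S(p)\ri/(\sigma_I\sqrt N),\qquad 0\le x\le1,$$
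is uniformly within $n^{-\lambda/20}$ of a standard Brownian motion, outside an event of probability $O(n^{-\kappa})$. Since $|T_I(k)|\le Cn^\eta$ and $\sqrt{V_I(k)}\ge n^{-\eta}$, the statistic $G_I(k)$ is then within $1$ of its Brownian version. That version has the law of
$$\Gamma_r=\frac{\sqrt{r(1-r)}\,Z}{\{r^2\Omega_1+(1-r)^2\Omega_2\}^{1/2}} .$$
Here $Z$ is standard normal, $\Omega_1,\Omega_2$ are integrals of squared Brownian bridges, and the three are independent.

Recall that $\E\exp(-s^2\Omega_1/2)=(s/\sinh s)^{1/2}$ \citep{ad}, and note that $e^{-s}\le s/\sinh s\le(1+2s)e^{-s}$. Also $c_\epsilon e^{-(1+\epsilon)^2t^2/2}\le P(Z>t)\le e^{-t^2/2}$ for $t\ge0$. Since $r(1-r)\le1/4$, we obtain for $x\ge0$
\begin{equation}\label{tail}
P(\Gamma_r>x)\le\E e^{-2x^2\{r^2\Omega_1+(1-r)^2\Omega_2\}}\le(1+2x)e^{-x},\qquad
P(\Gamma_{1/2}>x)\ge c_\epsilon e^{-(1+\epsilon)x}.
\end{equation}

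\noindent\textbf{(2) Upper bound.}
Consider the ball of radius $C\sqrt n$ in the span of the $\Delta_i$, which contains every $\E D_I$. Using dyadic shells, partition it into $O(n^{m_0\epsilon}\log n)$ sets such that the set containing $\mu$ has diameter at most $n^{-\epsilon}(1+\|\mu\|)$. Group the pairs $(I,k)$ with $I$ inactive and $|I|\ge L$ into cells. Two pairs share a cell if their lengths lie in the same range $[2^j,2^{j+1})$, their triples $(s,e,k)$ lie in the same cube of a grid of mesh $n^{-\epsilon}2^j$, and their vectors $\E D_I$ lie in the same set.

Let $(I,k)$ and $(I',k')$ share a cell. On the good event,
$$\|D_I-D_{I'}\|\le Cn^{\eta-\epsilon/2}(1+\|D_I\|),$$
so $\|h_I-h_{I'}\|\le Cn^{2\eta-\epsilon/2}$ by Lemma \ref{l2}(b). Extend each bridge of $S$ by zero outside its interval. By Lemma \ref{l2}(a), moving one of its endpoints by $l$ changes it uniformly by at most $Cn^\eta\sqrt l$. So the two values of $T$, and the two values of $\sqrt V$, differ by at most $Cn^{3\eta-\epsilon/2}$. It follows that $|G_I(k)-G_{I'}(k')|\le Cn^{6\eta-\epsilon/2}\le1$.

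Intervals of length at least $n/M_*$ occupy $O(M_*n^{(m_0+3)\epsilon}\log n)$ cells in total. Shorter admissible intervals exist only if $M_*=\sqrt M$. Their expected number is then at most $2M/M_*=2M_*$, and each meets $O(n^\epsilon)$ cells. So the expected number of cells that contain an admissible pair is at most $M_*n^{(m_0+4)\epsilon}$. These cells are determined independently of the data. Apply step (1) to a fixed representative of each. A union bound gives
$$P\big(G^0>\log M_*+(m_0+5)\epsilon\log n+2\big)\to0 .$$

\noindent\textbf{(3) Lower bound.}
We show that $G^0\ge\log M_*-3\epsilon\log n-1$ with probability tending to one. We may assume $M_*>n^{2\epsilon}$. Put $\ell=\lceil n^{1+\epsilon}/M_*\rceil\ge L$. Regime $0$ contains at least $cM_*n^{-\epsilon}$ blocks of length $3\ell$, separated by gaps of length $\ell$. Since $M\ell^2/n^2\ge n^{2\epsilon}$, w.o.p. each block contains a drawn interval of even length at least $\ell$. Choose one such interval per block, and let $k$ be its midpoint.

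By (F1), the resulting statistics may be treated as independent. Put $x=(\log M_*-2\epsilon\log n)/(1+\epsilon)$. By (\ref{tail}), each statistic exceeds $x-1$ with probability at least $cn^{2\epsilon}/M_*$. So at least one of them does, with probability tending to one. As $x\ge\log M_*-3\epsilon\log n$ and $\epsilon$ is arbitrary, the theorem follows. \qed

\section{Proof of Theorem \ref{t2}}\label{sc}

\subsection{The limiting problem}

Define $A(f;u)=\int_0^u\{f(x)-xf(u)/u\}(1-x/u)\,dx$. Then
\begin{equation}\label{quad}
\cE(f;u,\vartheta)=\cE(f;u,0)-2\vartheta A(f;u)+\vartheta^2u/3 .
\end{equation}

\begin{lemma}\label{l3}
Fix $\D=\D(\alpha_-,\alpha_+)$.
\begin{enumerate}
\item[(i)] Almost surely, $F$ is positive and has a unique minimizer $(u^\circ,v^\circ,\theta^\circ)$ on $\D\times\R$.
\item[(ii)] Almost surely, if $\theta^\circ=0$ then $A(W_-;u^\circ)<0$ and $A(W_+;v^\circ)<0$.
\item[(iii)] $0<P(\theta^\circ=0)\le1/4$, and $P(|\theta^\circ|>x)>0$ for every $x$.
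\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(1) Existence.} Let $\bar u$ bound both coordinates on $\D$. Let $\zeta$ be the infimum, over both signs and all $x\le\bar u$ that are integer powers of two, of $x^{-5/2}$ times the squared $L^2[x,2x]$ distance of $W_\pm$ from the affine functions. By scaling, (\ref{small}) and the Borel--Cantelli lemma, $\zeta>0$ almost surely. The interval $[0,\max(u,v)]$ contains two such blocks $[x,2x]$ with $x\ge\max(u,v)/8$. Either block gives
\begin{equation}\label{coer}
F(u,v,\theta)\ge c\,\zeta\,\frac{\max(u,v)^{3/2}}{\min(u,v)^2}\ge c\,\zeta\min(u,v)^{-1/2}.
\end{equation}
By (\ref{quad}), $F\to\infty$ as $|\theta|\to\infty$, uniformly when $u,v$ are bounded below. So $F$ attains its minimum on $\D\times\R$, and also on $\D\times\{0\}$.

\medskip\noindent\textbf{(2) Uniqueness.} We differentiate the minimal value with respect to the path, a device used for example by \citet{p}. Both domains are increasing unions of compact sets, so it suffices to prove uniqueness on a fixed compact set $\mathcal K$.

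Let $f$ be smooth with compact support in $(0,\infty)$, and replace $W_-$ by $W_-+tf$. Then $\min_{\mathcal K}F$ is locally Lipschitz in $t$, hence differentiable at almost every $t$. By Fubini's theorem and the Cameron--Martin theorem, it is almost surely differentiable at $t=0$. In that case $\partial_tF|_{t=0}$ has the same value at all minimizers. At $(u,v,\theta)$, this derivative is the integral of $f$ against a signed measure. The measure consists of an atom at $u$ and the density
$$2\,\frac{u+v}{u^2v^2}\Big\{W_-(x)-\frac xuW_-(u)-\theta^+\Big(1-\frac xu\Big)\Big\},\qquad 0<x<u .$$
Using a countable dense family of $f$, all minimizers give the same measure, and likewise for $W_+$. A Brownian path is affine on no interval, so the supports of the two measures determine $u$ and $v$. The limits of the two densities at zero then determine $\theta^+$ and $\theta^-$. This proves (i). It also shows that $F(\cdot,\cdot,0)$ has a unique minimizer $(u_0,v_0)$.

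\medskip\noindent\textbf{(3) Almost surely $A(W_-;u_0)\ne0$.} Fix $\epsilon>0$. Choose smooth $f_1,f_2$ supported in $(0,\epsilon)$ and orthonormal in the Cameron--Martin space, with
$$\int xf_1=\int xf_2=\int f_2=0\ne\int f_1 .$$
Write $W_-=Z_1f_1+Z_2f_2+W'$, where $Z_1,Z_2$ are independent standard normal variables, independent of $W'$. Given $W'$, the map $(Z_1,Z_2)\mapsto(\int_0^\epsilon W_-,\int_0^\epsilon W_-^2)$ is polynomial. Its Jacobian $2\int f_1\int f_2W_-$ is nonzero almost everywhere. Hence $\int_0^\epsilon W_-$ has a conditional density given $\mathcal G=\sigma(W_+,W',\int_0^\epsilon W_-^2)$. Now
\begin{align*}
\cE(W_-;u,0)&=\int_0^uW_-^2-\frac{2W_-(u)}u\int_0^uxW_-+\frac{uW_-(u)^2}3,\\
A(W_-;u)&=\int_0^uW_--\frac1u\int_0^uxW_--\frac{uW_-(u)}6 .
\end{align*}
So for $u\ge\epsilon$, both $F(u,v,0)$ and $A(W_-;u)-\int_0^\epsilon W_-$ are $\mathcal G$-measurable. The minimizer of $F(\cdot,\cdot,0)$ over $\D\cap[\epsilon,\infty)^2$ is therefore $\mathcal G$-measurable, and $A(W_-;\cdot)$ is almost surely nonzero at it. Letting $\epsilon\downarrow0$ along a sequence proves the claim. In the same way $A(W_+;v_0)\neq0$.

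\medskip\noindent\textbf{(4) The bound $1/4$.} If $\theta^\circ=0$, then $(u^\circ,v^\circ)=(u_0,v_0)$, and (\ref{quad}) forces $A(W_-;u_0)\le0$ and $A(W_+;v_0)\le0$. With step (3), this proves (ii). The four maps $(W_-,W_+)\mapsto(\pm W_-,\pm W_+)$ preserve the law of the paths. They also preserve $F(\cdot,\cdot,0)$, and hence $(u_0,v_0)$. They produce all four sign patterns of $(A(W_-;u_0),A(W_+;v_0))$. So both entries are negative with probability exactly $1/4$, and $P(\theta^\circ=0)\le1/4$.

\medskip\noindent\textbf{(5) Positive probabilities.} Choose $C_1$ so that the event $\{\zeta\ge1/C_1,\ \sup_{[0,\bar u]}|W_\pm|\le C_1\}$ has positive probability, and work on this event. Add $tg_\epsilon$ to both paths, where $g_\epsilon(x)=\min(x/\epsilon,1)$. The bound (\ref{coer}) still holds with the same $\zeta$, since $g_\epsilon$ is affine on one of the two blocks. At a fixed point of $\D\times\{0\}$, the new $F$ is at most $C(1+t^2)$. Hence every new minimizer has $u,v\ge c_t$, where $c_t>0$ does not depend on $\epsilon$.

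Take $\epsilon=c_t/6$. For $u\ge c_t$ we have $A(g_\epsilon;u)\ge u/3-\epsilon\ge u/6$, while $|A(W_\pm;u)|\le C_1u$. By (\ref{quad}), a new minimizer has $\theta=0$ if $t<-6C_1$, and has $|\theta|\ge t/2-3C_1$ if $t>6C_1$. The shifted and unshifted paths have equivalent laws, which completes the proof of (iii).
\end{proof}

\subsection{One step of the algorithm}

Move the time origin to $k^*$, and recenter $S$ so that $S(0)=0$. Extend the two regimes beyond the ends of the sample. Put $h=\Delta/\omega$ and
$$\gamma_j=\omega\sqrt{n_j}=n_j/n_{j+1}.$$
Each $\gamma_j$ grows at least as a power of $n$. Fix $J$, and choose $\eta>0$ with $n^{10\eta}\le\gamma_J$. At scale $n_j$, an active interval and a split have the coordinates
$$(u,v,\theta)=(-p/n_j,\ q/n_j,\ k/n_{j+1}).$$
We record three properties, for $0\le j\le J$.

First, the processes $x\mapsto n_j^{-1/2}\li h,S(\pm n_jx)\ri$ converge jointly in law, locally uniformly, to independent copies $(W_{j,-},W_{j,+})$ of $(W_-,W_+)$. Each process converges by Lemma \ref{l1}(ii). Deleting the terms with $|t|\le(n_jn_{j+1})^{1/2}$ changes it by $o_p(1)$. After this deletion, on a bounded range of $x$, the processes use stretches separated by diverging gaps, so (F1) gives independence. Let $F_j$ be the function $F$ built from $W_{j,\pm}$.

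Second, for an integer $C_0$, let $\xi_{n,j}(C_0)$ be the minimum of $x^{-1/4}\cR(h,U)$ over the powers of two $x\in[n^{-6\eta},C_0]$ and the two stretches $U=\mathbb Z\cap(\pm n_j[x,2x])$. Summing the bound of Lemma \ref{l1}(iii) over $x$ gives $P(\xi_{n,j}(C_0)\le\epsilon)\le C\epsilon^2+o(1)$. So $1/\xi_{n,j}(C_0)$ is tight.

Third, suppose $R\ll n_j$. Fix an open rectangle in $(0,\infty)^2$ with rational corners, contained in $\D(r^*,1-r^*)$ if $j=0$. One draw has $(u,v)$ in this rectangle with probability at least $cn_j^2/n^2$. Since $Mn_j^2/n^2\to\infty$ and $L\ll n_j$, the rectangle contains an admissible interval with probability tending to one.

It suffices to prove the theorem along a further subsequence of any subsequence. By Skorokhod's representation, we may therefore assume the following almost surely. The processes above converge locally uniformly, and $\liminf\xi_{n,j}(C_0)>0$ for all $C_0$. For all large $n$, the good event holds and any given rectangle as above contains an admissible interval. In the next lemma we argue on a fixed outcome, on which the constants may depend.

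\begin{lemma}\label{l4}
Fix $j\le J$, and write $\nu=n_j$ and $\gamma=\gamma_j$.
\begin{enumerate}
\item[(i)] $G_I(k)/\gamma-F_j(u,v,\theta)^{-1/2}\to0$ uniformly on compact subsets of $(0,\infty)^2\times\R$.
\item[(ii)] For any $C_0,\epsilon>0$ there is such a compact set outside which, for large $n$, $G_I(k)\le\epsilon\gamma$ for all admissible active $I$ with $|I|\le C_0\nu$. In particular, the maximum of $G_I(k)$ over these intervals is $O(\gamma)$.
\item[(iii)] Suppose $R\ll\nu$, and the ends of the current segment, divided by $\nu$, converge to $-\alpha_-$ and $\alpha_+$. Suppose $F_j$ has properties (i) and (ii) of Lemma \ref{l3} on $\D(\alpha_-,\alpha_+)\times\R$. Then for large $n$ the segment is split at a point $\hat k$, and $\hat k/n_{j+1}\to\theta^\circ$. If $\theta^\circ=0$, then $|\hat k|\le n^{3\eta}\omega^{-2}$ for large $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Up to an affine function,
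$$z(t)=at^++y(t),\qquad a=\li h_I,\Delta\ri,\quad y(t)=\li h_I,S(t)\ri .$$
If $|I|\ge\nu n^{-4\eta}$, then (\ref{dir}), which uses only Lemma \ref{l2}(a), gives $\|h_I-h\|\le Cn^{-7\eta}$. Hence
\begin{equation}\label{repl}
a=\omega(1+o(1)),\qquad |y(t)-\li h,S(t)\ri|\le Cn^{-6\eta}|t|^{1/2}.
\end{equation}
Since $t^+$ and $t^-$ differ by an affine function, time reversal lets us assume $k\ge0$. Note that $\omega k=\theta\sqrt\nu$. We have the identities
\begin{align}
z^{[p,k]}(t)&=y^{[p,0]}(t)-(1-t/p)B_k,\qquad p\le t\le0,\label{left}\\
z^{[k,q]}(t)&=y^{[0,q]}(t)-\frac{q-t}{q-k}\,y^{[0,q]}(k),\qquad k\le t\le q,\label{right}
\end{align}
where
$$B_k=\frac{|p|\{ak+y(k)\}+k\,y(p)}{|p|+k}.$$

(i) On a compact set we have $k=O(\nu/\gamma)$, so $B_k=\sqrt\nu(\theta+o(1))$ and $y^{[0,q]}(k)=o(\sqrt\nu)$. The terms of $N^2V_I(k)$ with $0<t<k$ contribute $O(k\nu)=o(\nu^2)$. By (\ref{repl})--(\ref{right}),
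$$V_I(k)=\frac{\cE(W_{j,-};u,\theta)+\cE(W_{j,+};v,0)}{(u+v)^2}+o(1),\qquad
\frac{T_I(k)}\gamma=\frac{uv}{(u+v)^{3/2}}+o(1).$$
This proves (i).

(ii) If $|I|<\nu n^{-4\eta}$, then $G_I(k)=o(\gamma)$ by (\ref{crude}). Otherwise, the longer side of the core contains two of the stretches used in $\xi_{n,j}(C_0)$, with $x\ge\max(u,v)/8$. One of them lies on one side of $k$. By (\ref{repl}) and $\max(u,v)\ge cn^{-4\eta}$,
$$\sqrt{V_I(k)}\ge c\,\xi_{n,j}(C_0)\max(u,v)^{1/4}-Cn^{-6\eta}\ge c\max(u,v)^{1/4}.$$
Also $|T_I(k)|\le\gamma\min(u,v)\max(u,v)^{-1/2}+Cn^\eta$. Therefore
$$G_I(k)/\gamma\le C\min(u,v)^{1/4}+o(1).$$
It remains to treat large $\theta$ when $u,v$ are bounded below. There $\max_{[p,q]}|y|=O(\sqrt\nu)$, so (\ref{left}) gives $\sqrt{V_I(k)}\ge c\theta-C$, while $T_I(k)=O(\gamma)$. This proves (ii).

(iii) Inactive intervals have $G_I(k)\le Cn^{2\eta}=o(\gamma)$ by (\ref{crude}). Since $w=bN/(1-2b)+O(1)$, the active intervals in the segment have length $O(\nu)$, and the positive limit points of their coordinates $(u,v)$ lie in $\D(\alpha_-,\alpha_+)$. Conversely, every point of this set is approached by admissible intervals in the segment. By (i), (ii) and uniqueness of the minimizer, the coordinates of the selected pair $(I,\hat k)$ converge to $(u^\circ,v^\circ,\theta^\circ)$. Its statistic is of exact order $\gamma$. As $R\ll\nu$ implies $K\ll\gamma$, the split is made.

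Now let $\theta^\circ=0$. Suppose that $k=\hat k>n^{3\eta}\omega^{-2}$ along a subsequence, so that $0<\theta\to0$. Then
$$\max_{0\le t\le k}|y(t)|\le n^\eta\sqrt k\le n^{-\eta/2}\omega k=o(\theta\sqrt\nu),\qquad
\frac k\nu\{|y(p)|+|y(q)|\}=O(\theta\sqrt\nu/\gamma).$$
Hence $B_k=\theta\sqrt\nu(1+o(1))$ and $\max_{0\le t\le k}|y^{[0,q]}(t)|=o(\theta\sqrt\nu)$. Expand the squares in (\ref{left}) and (\ref{right}), and discard the nonnegative terms of $V_I(k)$ with $0<t<k$. This gives
$$N^2\{V_I(k)-V_I(0)\}\ge\nu^2\theta\{-2A(W_{j,-};u^\circ)+o(1)\}.$$
By Lemma \ref{l3}(ii), $V_I(k)\ge(1+c\theta)V_I(0)$. On the other hand, $z^{[p,q]}(k)-z^{[p,q]}(0)=O(\omega k)$, while $-z^{[p,q]}(0)\ge c\omega\nu$. So $T_I(k)=\{1+O(\theta/\gamma)\}T_I(0)$. Thus $G_I(k)<G_I(0)$ for large $n$, which contradicts the choice of $\hat k$.
\end{proof}

\subsection{Completion of the proof}

\textbf{Part (i).} By Brownian scaling, the probability that $\theta_{j+1}=0$ given $\theta_j\ne0$ depends only on the sign of $\theta_j$. By Lemma \ref{l3}(iii), both values lie in $(0,1/4]$, as does $P(\theta_1=0)$. Part (i) follows.

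\medskip\noindent\textbf{Part (ii).} Construct $\theta_{j+1}$ from $F_j$. The domain used at this step depends only on $F_0,\dots,F_{j-1}$, which are independent of $F_j$. So Lemma \ref{l3} applies conditionally, and $(\theta_j)$ is the stated Markov chain.

Lemma \ref{l4}(iii) at scale $n_0$ gives $\hat k_{(1)}/n_1\to\theta_1$. Suppose that $\hat k_{(i)}/n_i\to\theta_i\ne0$ for all $i\le j$. One end of the segment containing the origin is then $\hat k_{(j)}$. The other is an earlier estimate or an end of the sample, and is at distance $\gg n_j$. If $R\ll n_j$, Lemma \ref{l4}(iii) shows that another split is made and that $\hat k_{(j+1)}/n_{j+1}\to\theta_{j+1}$.

By induction, at least $\min(\tau,J)$ splits are made, with the stated limits. The last of them is at distance $O(n_J)$ from the origin. When $\tau<J$, this uses the last claim of Lemma \ref{l4}(iii) and $n^{3\eta}\omega^{-2}\le n_J$.

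Any active interval in a remaining segment has a wing between the origin and this last split. So its length is $O(n_J)$. Pass to a subsequence on which the same term attains the maximum defining $R$, and recall that $R\gg n_J$.
\begin{itemize}
\item If $R=L$, no such interval is admissible.
\item If $R=n/\sqrt M$, the expected number of drawn active intervals of length at most $C_0n_J$ is $O(Mn_J^2/n^2)\to0$, for every $C_0$.
\item If $R=K^2/\omega^2$, the statistics of such intervals are $O(\gamma_J)=o(K)$ by Lemma \ref{l4}(ii).
\end{itemize}
By Theorem \ref{t1} and (\ref{K}), with probability tending to one no inactive interval has a statistic above $K$. So, with probability tending to one, there are no further splits in any segment. This proves (ii).

\medskip\noindent\textbf{Part (iii).} The induction above did not use (\ref{K}). If $R\ll n_j$, it produces $j+1$ splits on the event $\{\tau>j\}$. This gives the first claim.

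Now let $R\le C_1n_1$. By scaling, we can choose $C_2\ge C_1$ so that the event
$$\sup\{F_1(u,v,0):u,v\in[C_2,2C_2]\}<1/C_1$$
has positive probability. Since $Mn_1^2/n^2\ge C_1^{-2}$, with probability bounded away from zero some drawn interval $I$ has $(u,v)\in[C_2,2C_2]^2$ at scale $n_1$. This event is independent of the data, and we include its indicator in the Skorokhod representation. Such an $I$ is admissible and lies within distance $C_3n_1$ of the origin, for a constant $C_3$. The event $\{|\theta_1|>C_3\}$ depends only on $F_0$ and has positive probability by Lemma \ref{l3}(iii).

The three events are independent in the limit. On their intersection, $I$ lies in one of the two segments left by the first split. By Lemma \ref{l4}(i), $G_I(0)>\sqrt{C_1}\gamma_1\ge K$ for large $n$. So a second split is made, and $\liminf P(\hat m>1)>0$.

\medskip
Finally, (\ref{iff}) says that $R\gg n_1$. Its sufficiency is part (ii) with $J=1$. Its necessity follows from part (iii) along a subsequence. \qed

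\section{Proof of Theorem \ref{t3}}\label{sd}

In this section $x\lesssim y$ means that $x\le n^{C\eta}y$ for large $n$, where $C$ does not depend on $\eta$. We take $\eta$ sufficiently small in terms of $\epsilon$, $\epsilon'$ and $1/2-\delta$.

\begin{lemma}\label{l5}
On the good event, suppose that $|I|\ge n^\lambda$, $\bar\omega\ge\max(\omega_I,n^{-\delta})$ and $G_I(k)\ge n^{-\eta}\bar\omega\sqrt n$. Then there is a change point with $p<k_i^*<q$ such that $|k-k_i^*|\lesssim\sqrt n/\bar\omega$. Every maximizer $\tilde k$ of $T_I$ satisfies $|\tilde k-k_i^*|\lesssim\bar\omega^{-2}$.
\end{lemma}

\begin{proof}
Write $\sqrt N\,T_I(t)=\varphi(t)-y^{[p,q]}(t)$ with $y=\li h_I,S\ri$. The function $\varphi$ is piecewise linear and vanishes at $p$ and $q$. Its kinks are at change points, and its slopes are at most $m_0\bar\omega$ in absolute value. By Lemma \ref{l2}(a) and (c),
$$\bar\omega\sqrt{nN}\lesssim\varphi(k)\le m_0\bar\omega\min(k-p,\,q-k).$$
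It follows that $N\gtrsim n$, that $\min(k-p,q-k)\gtrsim n$, and that $\varphi(k)\gtrsim\bar\omega n$. By (\ref{crude}), we also have $\sqrt{V_I(k)}=T_I(k)/G_I(k)\lesssim1$.

Let $\Lambda$ be the tent function that interpolates $\varphi$ at $p,k,q$. Then
\begin{equation}\label{tent}
\bar\omega|t-k|\lesssim\Lambda(k)-\Lambda(t)\le m_0\bar\omega|t-k| .
\end{equation}
Up to sign, $\psi=\varphi-\Lambda$ is the signal part of the bridges in $V_I(k)$. Hence $\sum_t\psi(t)^2\lesssim n^2$. So $|\psi|\lesssim\sqrt n$ on any stretch of length $\gtrsim n$ on which $\psi$ is affine. The knots of $\psi$ are $p,k,q$, where it vanishes, and the change points in the core. Distinct change points are at least $cn$ apart, so each one other than $k$ is an endpoint of such a stretch. Therefore $\max|\psi|\lesssim\sqrt n$.

If $k$ is not a change point, let $x$ be its distance to the nearest other knot. Then $\varphi$ is affine on $[k-x,k+x]$, so (\ref{tent}) gives $\psi(k-x)+\psi(k+x)\gtrsim\bar\omega x$. Thus $x\lesssim\sqrt n/\bar\omega\le n^{1/2+\delta}$. This knot cannot be $p$ or $q$, so it is a change point $k_i^*$. The first claim follows.

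We have $\max|\sqrt N\,T_I-\Lambda|\lesssim\sqrt n$, so (\ref{tent}) gives $|\tilde k-k|\lesssim\sqrt n/\bar\omega$. The function $\varphi$ is affine on a stretch of length $\gtrsim n$ on each side of $k_i^*$, and one of these two stretches contains $\tilde k$. By (\ref{tent}) and the bound on $\psi$, the values of $\varphi$ at their far ends are below $\varphi(k_i^*)$ by an amount $\gtrsim\bar\omega n$. Since $T_I(\tilde k)\ge T_I(k_i^*)$,
$$\bar\omega|\tilde k-k_i^*|\lesssim\varphi(k_i^*)-\varphi(\tilde k)\le|y^{[p,q]}(\tilde k)-y^{[p,q]}(k_i^*)|\lesssim|\tilde k-k_i^*|^{1/2}.$$
This proves the second claim.
\end{proof}

We may assume $\epsilon'<\epsilon/2$. Put $\ell_i=2n^{\epsilon'}\chi_i/b$, so that $\omega_i^{-2}\le\ell_i\le n^{-\epsilon/2}R_i$ for large $n$. With probability tending to one, the good event and the following three statements hold.

\medskip\noindent\textbf{(1)} \emph{No admissible inactive interval has a statistic above $K$.} This follows from Theorem \ref{t1} and (\ref{K}).

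\medskip\noindent\textbf{(2)} \emph{No admissible interval with $p<k_i^*<q$ and $|I|\le\ell_i$ has a statistic above $K$.} If $R_i=L$, there is no such interval. If $R_i=n/\sqrt M$, their expected number is $O(M\ell_i^2/n^2)\to0$. If $R_i=K^2/\omega_i^2$, then (\ref{crude}) bounds their statistics by $Cn^{2\eta}\omega_i\sqrt{\ell_i}\le Cn^{2\eta-\epsilon/4}K<K$.

\medskip\noindent\textbf{(3)} \emph{For each $i$ there is an admissible $I_i$, at distance at least $cn$ from all other changes, with $G_{I_i}(k_i^*)>\max(K,n^{-\eta}\omega_i\sqrt n)$.} Let $\underline r=\min_l(r_{l+1}^*-r_l^*)$. Let $I_i$ be the first drawn interval with endpoints within $cn$ of $k_i^*\pm\underline rn/3$, for a small $c$. It exists with probability tending to one, because $M\to\infty$. By (\ref{dir}), $T_{I_i}(k_i^*)\ge c\omega_i\sqrt n$. By Lemma \ref{l1}(i), $V_{I_i}(k_i^*)=O_p(1)$. Finally, $K\ll\omega_i\sqrt n$ by Assumption \ref{a3}.

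\medskip
We now argue by induction on the splits. Suppose each point recorded so far is matched to a different change $k_i^*$ at distance at most $n^{\epsilon'}\chi_i=o(n)$. Call these changes found. Consider an interval in a current segment with $p<k_i^*<q$ for a found change $k_i^*$. One of its wings lies between $k_i^*$ and the matched estimate, so its length is at most $\ell_i$. By (1) and (2), a segment that contains no unfound change is not split.

Otherwise, let $\bar\omega$ be the largest magnitude of an unfound change in the segment. The corresponding interval in (3) lies in the segment. So the selected pair satisfies $G_I(k)>\max(K,n^{-\eta}\bar\omega\sqrt n)$, and a split is made. By (2), all changes strictly inside the core of $I$ are unfound, so $\omega_I\le\bar\omega$. Lemma \ref{l5} then gives an unfound change $k_i^*$ with $\omega_i\le\bar\omega$. For either algorithm, the new recorded point is within $n^{\epsilon'}\chi_i$ of it. This completes the induction, and the algorithm stops exactly when all $m_0$ changes are found. \qed

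\end{document}
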